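# DRIFT-CONTROLLED STOCHASTIC EVOLUTION EQUATIONS ON HILBERT SPACES: THE SEPARABLE FILTRATIONS THAT ALWAYS ADMIT OPTIMAL RELAXED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz stochastic evolution equations on Hilbert spaces, with random coefficients and lower semicontinuous costs satisfying a quadratic lower bound. The controls are relaxed controls over a compact set. They act on the drift and are adapted to a prescribed filtration on a fixed probability space. We determine the separable filtrations for which every such problem has an optimal control. When the data do not depend on the law of the state, these are exactly the event-driven filtrations, in which every stopping time is followed by a random interval without new observations. For McKean-Vlasov problems they are exactly the filtrations that are purely atomic before the terminal time. Sufficiency requires no separability, no compactness of the semigroup, no convexity and no nondegeneracy. We also construct one linear system in $\mathbb R^3$, with smooth deterministic coefficients and cost, which under full information on any separable stochastic basis has optimal controls only for initial states in countably many planes.

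**Keywords:** existence of optimal controls, strong formulation, relaxed controls, partial information, McKean-Vlasov equation, Tsirelson's equation.

**2020 Mathematics Subject Classification:** 49J55, 93E20, 60H15, 60G07.

## 1. Introduction

In a control problem with partial information, the modeller prescribes a probability space and a filtration $\mathbb G$ describing what the controller knows. Is there a best control adapted to $\mathbb G$? For deterministic systems, relaxation settles this question. For stochastic systems the relaxed controls are still weak star compact, but weak star limits also average over the sample space, and the state equation does not respect that averaging.

Ahmed [1] posed the question for McKean-Vlasov equations on Hilbert spaces and an arbitrary separable filtration $\mathbb G$. His Theorem 5.3 gives an optimal control within any set of controls that is compact for a metric stronger than the weak star topology. His Remark 5.4 proposes that the weak star topology itself can be used when the semigroup is compact. We show that this proposal fails, even in finite dimension. What decides existence in the whole class of adapted controls is the filtration.

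Most general existence theorems allow the probability space to change; see [12, 14], and [15] and [20] for Hilbert space and McKean-Vlasov models. On a fixed space, existence is known for linear-convex problems [26, Chapter 2], in finite discrete time [13], for piecewise deterministic Markov models [4, 11], and on the nonseparable spaces of nonstandard analysis [9, 16]. Approximation of values and of nearly optimal controls with a fixed filtration is studied in [21]. In the other direction, Tsirelson's equation [24, 27] and the control examples in [6, 8] show that solutions and optimal processes need not be adapted to the driving or observed noise. Each of those examples concerns a particular filtration. We know of no earlier condition on a continuous-time filtration that is both necessary and sufficient.

We give such conditions for systems with random Lipschitz coefficients, control in the drift and lower semicontinuous costs, as specified in (A1)–(A3) below. Call a problem *classical* if its data do not depend on the law of the state. For a separable filtration $\mathbb G$ we prove the following.

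* Every classical problem has an optimal control if and only if $\mathbb G$ is *event-driven* (Definition 3.1 and Theorem 6.1). It suffices to test the planar problems $\dot x=u$, $|u|\le1$, with cost $\mathbf E\int|x^2-y|^2dt$ and an adapted Lipschitz signal $y$.
* Every McKean-Vlasov problem has an optimal control if and only if $\mathcal G_t$ is purely atomic for all $t<T$. This is also exactly when the state depends continuously on the control, in the weak star topology, for every system (Theorem 6.2).

Thus a Poisson filtration admits optimal controls for all classical problems but not for all McKean-Vlasov problems, and a Brownian filtration fails for both classes. The sufficiency results do not use separability, and the first allows finitely many expectation constraints.

The Brownian obstruction cannot be removed by a better choice of separable probability space. Theorem 7.1 gives one smooth problem that, on every such space, has no optimal control for almost every initial state.

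Several ideas are borrowed. Event-driven filtrations are a local version of the jumping filtrations of Jacod and Skorokhod [17]. Planning a whole control path between two events comes from piecewise deterministic control [11], and measurable subsequences are used as in [18]. Our obstructions for classical problems encode Tsirelson's equation. Since a given filtration may well solve any one such equation, we consider all of them at once and apply the open mapping theorem, as in the theory of Mittag-Leffler conditions [25]. The passage from uniformly close sigma algebras to equal traces goes back to Neveu [22]. The McKean-Vlasov obstruction is a dynamic form of the failure of purification on separable spaces [19].

Sections 2 and 3 describe the model and the classes of filtrations. Section 4 contains the assumptions and the estimates for the state equation. Sufficiency is proved in Section 5 and necessity in Section 6. Section 7 presents the smooth example.

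## 2. System model

Let $I=[0,T]$ and let $(\Omega,\mathcal F,P)$ be a complete probability space. It carries two right-continuous filtrations $\mathbb G=(\mathcal G_t)$ and $\mathbb F=(\mathcal F_t)$, with $\mathcal G_t\subset\mathcal F_t$ and all null sets in $\mathcal G_0$. Let $W$ be a cylindrical $\mathbb F$-Wiener process on a separable Hilbert space $H$, where $H=\{0\}$ is allowed. These objects are fixed. No independence between $\mathbb G$ and $W$ is assumed.

Let $X$ be a real separable Hilbert space and $U$ a compact metric space. We write $\mathcal M_1(U)$ for the probability measures on $U$. The probability measures on $X$ with finite second moment, with the Wasserstein distance $\mathcal W_2$, form the space $\mathcal M_2(X)$. The system is

$$dx=Ax\,dt+f(t,x,\mu,u_t)\,dt+\sigma(t,x,\mu)\,dW,\qquad x(0)=x_0, \tag{1}$$

where $\mu(t)$ is the law of $x(t)$ and $f(t,x,\mu,u_t)=\int_Uf(t,x,\mu,\xi)\,u_t(d\xi)$. The coefficients may depend on $\omega$. The cost is

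$$J(u)=\mathbf E\,\Psi[u],\qquad \Psi[u]=\Psi(\omega,x^u,\mu^u,u), \tag{2}$$

where $\Psi$ is a function of the whole paths. The main example is the Bolza cost

$$\Psi=\int_0^T\!\!\int_U\ell(t,x(t),\mu(t),\xi)\,u_t(d\xi)\,dt+\Phi(x(T),\mu(T)). \tag{3}$$

A *problem* is a choice of $X,U,A,x_0,f,\sigma,\Psi$ satisfying (A1)–(A3) of Section 4. It is *classical* if $f,\sigma,\Psi$ do not depend on $\mu$. Remark 6.5 explains why the control is kept out of $\sigma$.

## 3. Mathematical framework

Let $\mathcal V$ be the set of measurable maps $v:I\to\mathcal M_1(U)$, identified when they agree almost everywhere. Give it the weak star topology induced by $L_1(I,C(U))$. It is compact and is metrized by

$$\delta(v,w)=\sum_{j\ge1}2^{-j}\sup_{t\in I}\Big|\int_0^t(v_s-w_s)(g_j)\,ds\Big|,$$

where $\{g_j\}$ is dense in the unit ball of $C(U)$. Let $v\oplus_tw$ be the path equal to $v$ on $[0,t]$ and to $w$ afterwards. This operation is jointly continuous, and

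$$\delta(v\oplus_tw,\,v'\oplus_tw)\le\delta(v,v'),\qquad \delta(v,w)\le2\,\mathrm{Leb}\{s:v_s\ne w_s\}. \tag{4}$$

Fix $v^0\in\mathcal V$ and put $r_tv=v\oplus_tv^0$.

An *admissible control* is a random variable $u:\Omega\to\mathcal V$ such that $r_tu$ is $\mathcal G_t$-measurable for every $t$. The set of these is denoted by $\mathcal U$. Limits of the backward averages $n\int_{t-1/n}^tu_s\,ds$ provide a predictable representative, so $\mathcal U$ is the full class of relaxed controls in [1]. It is closed under almost sure limits. The *weak star topology* on $\mathcal U$ is induced by the functionals $\mathbf E\int_Iu_t(\phi_t)\,dt$, where $\phi$ is an integrable $\mathbb G$-predictable process with values in $C(U)$.

Stopping times are $\mathbb G$-stopping times with values in $I$. If $u\in\mathcal U$, and $w$ is either admissible or $\mathcal G_\tau$-measurable, then $u\oplus_\tau w\in\mathcal U$.

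**Definition 3.1.** The filtration $\mathbb G$ is

(a) *separable* if $\mathcal G_T$ is countably generated up to null sets;

(b) *atomic* if $\mathcal G_t$ is purely atomic for every $t<T$;

(c) *event-driven* if for every stopping time $\tau$ there is a stopping time $\tau'\ge\tau$, with $\tau'>\tau$ on $\{\tau<T\}$, such that for every $t$

$$\text{each }\mathcal G_t\text{-measurable random variable agrees a.s. on }\{\tau\le t<\tau'\}\text{ with a }\mathcal G_\tau\text{-measurable one.} \tag{5}$$

Condition (5) says that between $\tau$ and $\tau'$ the controller learns only that $\tau'$ has not yet occurred. By the Borel isomorphism theorem, it extends from real random variables to those with values in a Polish space. In a separable filtration, every sub-sigma algebra of $\mathcal G_T$ is generated, up to null sets, by one random variable with values in $[0,1]$.

**Example 3.2.** The filtration of a nonexplosive marked point process is event-driven. Indeed, it has constant trace between successive event times [17], so one may take for $\tau'$ the first event time after $\tau$, capped at $T$. This covers sampled data, finite-state regime processes and counting processes. The times and marks may be functionals of $W$.

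Suppose instead that $Y$ is a $\mathbb G$-adapted real process and that, for each $t>0$, the conditional law of $Y_t$ given $\mathcal G_0$ has no atoms. Then $\mathbb G$ is not event-driven, because (5) with $\tau=0$ forces $P(\tau'>t)=0$ for all $t>0$.

We use two published results.

**(F)** *Fatou's lemma in several dimensions* [3]. Let $F_n$ be integrable $\mathbb R^d$-valued random variables whose negative parts are uniformly integrable and whose means converge. Then there is an integrable $F$ that is almost surely a cluster point of $\{F_n\}$ and satisfies $\mathbf EF\le\lim\mathbf EF_n$ in each coordinate.

**(O)** *The open mapping theorem* [5, Theorem 1.2.6]. A continuous surjective homomorphism between Polish groups is open.

**Lemma 3.3.** *Let $v^n$ be $\mathcal A$-measurable random variables in a compact metric space. There are $\mathcal A$-measurable integers $N_1<N_2<\cdots$ such that $v^{N_j}$ converges for every $\omega$.*

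**Proof.** For each $j$, fix a finite cover by balls of radius $1/j$. Given $\omega$, choose inductively the first ball of the $j$th cover whose intersection with the balls already chosen contains $v^n(\omega)$ for infinitely many $n$. Let $N_j$ be the first such $n>N_{j-1}$. These choices are measurable and the subsequence is Cauchy. ■

**Lemma 3.4.** *Let $\tau\le\tau'$ satisfy* (5). *Every $w\in\mathcal U$ agrees on $[0,\tau']$ with a $\mathcal G_\tau$-measurable random variable $v:\Omega\to\mathcal V$.*

**Proof.** Let $p,q$ range over the rationals in $[0,T)$. There is a $\mathcal G_\tau$-measurable $v_{(q)}$ equal to $r_qw$ on $\{q<\tau'\}$: use (5) on $\{\tau\le q\}$, and $r_qw$ itself on $\{q<\tau\}$.

Put $B_q=\{P(q<\tau'\mid\mathcal G_\tau)>0\}$. Up to null sets, this is the smallest event of $\mathcal G_\tau$ containing $\{q<\tau'\}$. For $p\le q$, the event $\{r_pv_{(q)}=v_{(p)}\}$ belongs to $\mathcal G_\tau$ and contains $\{q<\tau'\}$. Hence it contains $B_q$.

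Enumerate the rationals. Let $q_n(\omega)$ be the largest $q$ among the first $n$ for which $\omega\in B_q$, or $0$ if there is none. By Lemma 3.3, the sequence $v_{(q_n)}$ has a $\mathcal G_\tau$-measurable cluster point $v$. On $\{p<\tau'\}$ we have, for large $n$, $q_n\ge p$ and $r_pv_{(q_n)}=v_{(p)}=r_pw$. Therefore $r_pv=r_pw$ whenever $p<\tau'$. ■

## 4. Basic assumptions and properties of solutions

Let $\mathcal Z=C(I,X)\times C(I,\mathcal M_2(X))\times\mathcal V$, with the sum $d_{\mathcal Z}$ of the two uniform metrics and $\delta$. Write $\|x\|=\sup_t|x(t)|$ and

$$\Gamma(x,\mu)=1+\|x\|^2+\sup_{t\in I}\int_X|y|^2\,\mu(t)(dy).$$

**(A1)** $A$ generates a $C_0$-semigroup $S(t)$ on $X$, and $x_0$ is $\mathcal F_0$-measurable with $\mathbf E|x_0|^2<\infty$. We put $M=\sup_{t\in I}\|S(t)\|$.

**(A2)** The maps $f$ and $\sigma$ take values in $X$ and in the Hilbert-Schmidt operators from $H$ to $X$, respectively. They are $\mathbb F$-progressively measurable, and $f$ is continuous in $\xi$. Uniformly in $(t,\omega,\xi)$, they are Lipschitz in $(x,\mu)\in X\times\mathcal M_2(X)$ and bounded at $(0,\delta_0)$.

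**(A3)** $\Psi:\Omega\times\mathcal Z\to(-\infty,\infty]$ is jointly measurable and lower semicontinuous on $\mathcal Z$, and $\Psi\ge-c\,\Gamma$ for a constant $c\ge 0$.

The value $+\infty$ allows closed state constraints. We approximate $\Psi$ from below by

$$\Psi^k(\omega,e)=\min\Big\{k,\ \inf_{e'\in\mathcal Z}\big[(\Psi+c\Gamma)(\omega,e')+k\,d_{\mathcal Z}(e,e')\big]\Big\}-c\,\Gamma(e). \tag{6}$$

These functions are measurable in $\omega$ by the projection theorem. The function $\Psi^k+c\Gamma$ is $k$-Lipschitz with values in $[0,k]$, and $\Psi^k\uparrow\Psi$. We set $J^k(u)=\mathbf E\Psi^k[u]$.

The cost (3) satisfies (A3) if $\ell$ and $\Phi$ are jointly measurable, lower semicontinuous in $(x,\mu,\xi)$, and bounded below by a negative multiple of $1+|x|^2+\int|y|^2\mu(dy)$. Indeed, the same approximation, applied to $\ell$ and $\Phi$, exhibits (3) as an increasing limit of continuous functions on $\mathcal Z$.

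**Lemma 4.1.** *Assume* (A1) *and* (A2).

(a) *For each $u\in\mathcal U$, equation* (1) *has a unique mild solution with bounded second moments. It has continuous paths, and*

$$\mathbf E\big[\|x^u\|^4\mid\mathcal F_0\big]\le C(1+|x_0|^4) \tag{7}$$

*with $C$ independent of $u$. The family $\{\|x^u\|^2:u\in\mathcal U\}$ is uniformly integrable.*

(b) *For a classical system, $u=w$ on $[0,\tau]$ implies $x^u=x^w$ on $[0,\tau]$.*

(c) *For a classical system, let $w^1,w^2,\ldots\in\mathcal U$ agree on $[0,\tau]$, and let $N$ be a $\mathcal G_\tau$-measurable positive integer. Then $w^N\in\mathcal U$, and $x^{w^N}=x^{w^n}$ on $\{N=n\}$.*

**Proof.** (a) Since $\mathcal W_2$ is dominated by the $L_2$ distance, the usual contraction argument gives a unique adapted solution in $C(I,L_2(\Omega,X))$, bounded there uniformly in $u$. For a progressive integrand $G$ with $\mathbf E\int_I|G|_{HS}^4dt<\infty$, the stochastic convolution has a continuous version, and

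$$\mathbf E\sup_{s\le t}\Big|\int_0^sS(s-r)G_r\,dW_r\Big|^4\le C\,\mathbf E\int_0^t|G_r|_{HS}^4\,dr; \tag{8}$$

see [10, Section 7.1]. Freeze $\mu=\mu^u$ and multiply the equation by $1_B$, where $B\in\mathcal F_0$ and $x_0$ is bounded on $B$. By (8), the resulting equation has a solution in $L_4(\Omega,C(I,X))$, which equals $1_Bx^u$ by uniqueness. Gronwall's inequality gives $\mathbf E1_B\|x^u\|^4\le C\,\mathbf E1_B(1+|x_0|^4)$. This proves continuity and (7).

For any $B\in\mathcal F$, (7) yields

$$\mathbf E1_B\|x^u\|^2\le C\,\mathbf E\big[P(B\mid\mathcal F_0)^{1/2}(1+|x_0|^2)\big].$$

The right side tends to zero with $P(B)$, which proves uniform integrability.

(b) On $\{t\le\tau\}$, all integrands in the equation for $x^u(t)-x^w(t)$ may be multiplied by $1_{\{s\le\tau\}}$. Thus $h(t)=\mathbf E1_{\{t\le\tau\}}|x^u(t)-x^w(t)|^2$ satisfies $h(t)\le C\int_0^th(s)\,ds$, and so vanishes.

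(c) We have $r_tw^N=r_tw^1$ on $\{t<\tau\}$, and $r_tw^N=r_tw^n$ on $\{\tau\le t,\,N=n\}\in\mathcal G_t$. So $w^N$ is admissible. It agrees with $w^n$ up to the stopping time equal to $T$ on $\{N=n\}$ and to $\tau$ elsewhere. Now apply (b). ■

It follows that $\{\Psi^k[u]:u\in\mathcal U\}$ is uniformly integrable for each $k$, that $J^k\uparrow J$, and that $J$ is bounded below.

The next lemma lets us replace a converging initial part of a sequence of controls by its limit, while the remaining parts are arbitrary.

**Lemma 4.2.** *Assume* (A1)–(A3). *Let $u,u^n\in\mathcal U$ and $\tilde u^n=u\oplus_\tau u^n$, and suppose that $\delta(u^n,\tilde u^n)\to0$ almost surely. If the problem is classical, or if $\tau=T$, then*

$$\mathbf E\|x^{u^n}-x^{\tilde u^n}\|^2\to0\qquad\text{and}\qquad J^k(u^n)-J^k(\tilde u^n)\to0\quad\text{for every }k.$$

**Proof.** Denote the two solutions and their laws by $(x^n,\mu^n)$ and $(\tilde x^n,\tilde\mu^n)$. Their difference $\Delta^n=x^n-\tilde x^n$ satisfies

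$$\begin{aligned}\Delta^n(t)={}&\int_0^tS(t-s)\big[f(s,x^n,\mu^n,u^n_s)-f(s,\tilde x^n,\tilde\mu^n,u^n_s)\big]ds\\&+\int_0^tS(t-s)\big[\sigma(s,x^n,\mu^n)-\sigma(s,\tilde x^n,\tilde\mu^n)\big]dW_s+e_n(t),\end{aligned}$$

where

$$e_n(t)=\int_0^tS(t-s)\int_Uf(s,x^u(s),\mu^u(s),\xi)\,(u^n_s-\tilde u^n_s)(d\xi)\,ds.$$

The fixed solution $(x^u,\mu^u)$ appears here because $u^n-\tilde u^n$ vanishes after $\tau$. Before $\tau$ we use Lemma 4.1(b) in the classical case, and $\tilde u^n=u$ when $\tau=T$.

Fix $\omega$ with $\delta(u^n,\tilde u^n)\to0$. The operators

$$(L_n\phi)(t)=\int_0^tS(t-s)\int_U\phi(s,\xi)\,(u^n_s-\tilde u^n_s)(d\xi)\,ds$$

map $L_1(I,C(U,X))$ into $C(I,X)$ with norm at most $2M$. For $\phi=1_{[a,b]}(s)g_j(\xi)y$ with $y\in D(A)$, integration by parts gives

$$\|L_n\phi\|\le M(2|y|+T|Ay|)\,2^j\,\delta(u^n,\tilde u^n)\to0.$$

Such functions span a dense subspace, so $L_n\to0$ strongly. Hence $\|e_n\|\to0$ almost surely. Also $\|e_n\|\le C(1+\|x^u\|)$.

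Gronwall's inequality now gives

$$\sup_t\mathcal W_2(\mu^n(t),\tilde\mu^n(t))^2\le\sup_t\mathbf E|\Delta^n(t)|^2\le C\,\mathbf E\|e_n\|^2\to0.$$

Using (8) conditionally on $\mathcal F_0$, it also gives

$$\mathbf E\big[\|\Delta^n\|^4\mid\mathcal F_0\big]\le C\,\mathbf E\big[\|e_n\|^4\mid\mathcal F_0\big]+C\sup_t\mathcal W_2(\mu^n(t),\tilde\mu^n(t))^4.$$

By (7), the right side tends to zero almost surely and is at most $C(1+|x_0|^4)$. Taking square roots and expectations proves the first assertion. The second follows because $\Psi^k+c\Gamma$ is Lipschitz and the second moments of the states are bounded. ■

## 5. Existence of optimal controls

Separability is not used in this section. Inequalities between vectors are understood coordinatewise, and a scalar added to a vector is added to each coordinate.

**Theorem 5.1.** *Let $\mathbb G$ be event-driven. Consider a classical system with finitely many classical costs $J=(J_1,\ldots,J_d)$, satisfying* (A1)–(A3). *Then*

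$$\mathcal K=\{m\in\mathbb R^d:\ J(u)\le m\text{ for some }u\in\mathcal U\}$$

*is closed. In particular, every classical problem has an optimal control.*

**Proof.** Fix $m$ in the closure of $\mathcal K$, and apply (6) to each coordinate of the cost. Let $\tau$ be a stopping time and $u\in\mathcal U$. Call the pair $(\tau,u)$ *viable* if, for every $k$ and every $\eta>0$, some $w\in\mathcal U$ satisfies

$$w=u\ \text{ on }[0,\tau],\qquad J^k(w)\le m+\eta.$$

Every pair $(0,u)$ is viable. If $(T,u)$ is viable, then $J^k(u)\le m$ for all $k$, so $J(u)\le m$. We must therefore reach time $T$.

Write $(\tau,u)\preceq(\tau',u')$ if $\tau\le\tau'$ and $u'=u$ on $[0,\tau]$. By Lemma 4.2, a pair $(\tau,u)$ is viable as soon as there are $w^n\in\mathcal U$ such that

$$\delta(w^n,\,u\oplus_\tau w^n)\to0\ \text{ a.s.},\qquad\limsup_nJ^k(w^n)\le m\ \text{ for every }k. \tag{9}$$

*Step 1: every increasing sequence $(\tau_n,u^n)$ of viable pairs has a viable upper bound.* Put $\tau=\lim\tau_n$. By (4), the controls $r_{\tau_n}u^n$ converge almost surely to a control $u$, and $u=u^n$ on $[0,\tau_n]$. Choose $w^n$ equal to $u$ on $[0,\tau_n]$ with $J^n(w^n)\le m+1/n$. Then $\delta(w^n,u\oplus_\tau w^n)\le2(\tau-\tau_n)$. Since $J^k\le J^n$ for $n\ge k$, (9) holds.

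*Step 2: if $(\tau,u)$ is viable and $\tau'$ satisfies* (5), *there is a viable pair $(\tau',v)\succeq(\tau,u)$.* Choose $w^n$ equal to $u$ on $[0,\tau]$ with $J^n(w^n)\le m+1/n$, and put

$$F_n=\mathbf E\big[\Psi^n[w^n]\mid\mathcal G_\tau\big].$$

By Lemma 4.1(a), the negative parts of the $F_n$ are uniformly integrable. Their means are bounded. Apply (F) on $(\Omega,\mathcal G_\tau,P)$ to a subsequence with convergent means. We obtain an integrable $\mathcal G_\tau$-measurable cluster point $F$ of $\{F_n\}$ with $\mathbf EF\le m$.

By Lemma 3.4, $w^n$ agrees on $[0,\tau']$ with a $\mathcal G_\tau$-measurable $v^n$. Select successively the first new index with $|F_n-F|<1/j$, and apply Lemma 3.3 along these indices. This gives $\mathcal G_\tau$-measurable integers $N_j\ge j$ and a $\mathcal G_\tau$-measurable $v$ such that

$$F_{N_j}\to F,\qquad v^{N_j}\to v\qquad\text{almost surely}.$$

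Since $v=u$ on $[0,\tau]$, we have $v=u\oplus_\tau v\in\mathcal U$. The controls $w^{N_j}$ are admissible by Lemma 4.1(c), and (4) gives

$$\delta(w^{N_j},\,v\oplus_{\tau'}w^{N_j})\le\delta(v^{N_j},v)\to0.$$

Fix $k$. For $j\ge k$, Lemma 4.1(c) also gives

$$G_j:=\mathbf E\big[\Psi^k[w^{N_j}]\mid\mathcal G_\tau\big]=\sum_{n\ge j}1_{\{N_j=n\}}\mathbf E\big[\Psi^k[w^n]\mid\mathcal G_\tau\big]\le F_{N_j}.$$

The $G_j$ are uniformly integrable and $(G_j-F)^+\to0$ almost surely. Hence $\limsup_jJ^k(w^{N_j})\le\mathbf EF\le m$. By (9), $(\tau',v)$ is viable.

*Step 3: exhaustion.* We use the Brézis-Browder argument. Start from a viable pair $(\tau_1,u^1)$. Let $s_n$ be the supremum of $\mathbf E\tau$ over all viable successors $(\tau,u)$ of $(\tau_n,u^n)$. Choose such a successor $(\tau_{n+1},u^{n+1})$ with $\mathbf E\tau_{n+1}\ge s_n-1/n$.

Let $(\tau,u)$ be the upper bound from Step 1, and take $\tau'$ from Definition 3.1(c). Step 2 gives a viable pair $(\tau',v)$ that succeeds every $(\tau_n,u^n)$. Thus $\mathbf E\tau'\le s_n\le\mathbf E\tau+1/n$ for all $n$. It follows that $\tau'=\tau$, and so $\tau=T$ almost surely. Hence $m\in\mathcal K$.

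For the last assertion take $d=1$ and $m=\inf J$. If this infimum is $+\infty$, every control is optimal. ■

**Corollary 5.2.** *Under the assumptions of Theorem* 5.1, *$J_1$ attains its minimum subject to any feasible constraints $J_i\le c_i$, $i=2,\ldots,d$. If each $\Psi_i$ is continuous on $\mathcal Z$ and $|\Psi_i|\le c\Gamma$, then $J(\mathcal U)$ is compact.*

**Proof.** The first statement follows from the closedness of $\mathcal K$. For the second, $J(\mathcal U)$ is bounded by Lemma 4.1, and it is closed by the theorem applied to $(J,-J)$. ■

In particular, for a classical system and an event-driven filtration, mean-variance criteria for a continuous linear functional of $x(T)$ have optimal controls.

The theorem also covers observations that depend on the controlled state. Let $\mathbb G$ be generated by an $\mathbb F$-Poisson process $\Pi$ of rate one, with jump times $T_n$. Given a bounded continuous $\lambda:X\to(0,\infty)$, put

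$$Z(\omega,x)=\prod_{T_n\le T}\lambda(x(T_n))\ \exp\int_0^T\big(1-\lambda(x(t))\big)dt,\qquad dP^u=Z(\omega,x^u)\,dP.$$

By Girsanov's theorem [7], under $P^u$ the observation $\Pi$ has intensity $\lambda(x^u(t))$. The process $W$ remains a Wiener process because the density martingale is purely discontinuous.

**Corollary 5.3.** *For a classical problem with $\Psi\ge0$, the functional $\mathbf E^{P^u}\Psi[u]$ attains its minimum over the relaxed controls adapted to the observed counts.*

**Proof.** The filtration is event-driven, and $Z\Psi$ satisfies (A3). ■

So no enlargement to wide-sense controls, as used for diffusion observations in [14], is needed here. We now turn to law-dependent data.

**Theorem 5.4.** *Let $\mathbb G$ be atomic. Then every problem has an optimal control. Moreover, $u^n\to u$ in the weak star topology implies $\mathbf E\|x^{u^n}-x^u\|^2\to0$.*

**Proof.** Let $u^n\in\mathcal U$, and let $t_j\uparrow T$ with $t_j<T$. On each of the countably many atoms of $\mathcal G_{t_j}$, the random variable $r_{t_j}u^n$ is constant. By compactness of $\mathcal V$, along a diagonal subsequence $r_{t_j}u^n$ converges almost surely for every $j$. Since $\delta(u^n,r_{t_j}u^n)\le2(T-t_j)$, this subsequence converges almost surely to some $u^*\in\mathcal U$.

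If the sequence is minimizing, Lemma 4.2 with $\tau=T$ gives $J^k(u^*)\le\inf J$ for every $k$. So $u^*$ is optimal.

If instead $u^n\to u$ in the weak star topology, then $u^*=u$, because almost sure convergence implies weak star convergence. The argument applies to every subsequence, so Lemma 4.2 gives convergence of the states. ■

## 6. Necessary conditions for existence

Identify $\mathbb R^2$ with $\mathbb C$, let $U$ be the closed unit disc, and write $\bar u_t=\int_U\xi\,u_t(d\xi)$. A *signal* is a $\mathbb G$-adapted complex process $y$ with $y(0)=0$ whose paths have a common Lipschitz constant. Its *tracking problem* is

$$\dot x=\bar u_t,\qquad x(0)=0,\qquad J(u)=\mathbf E\int_0^T|x(t)^2-y(t)|^2dt. \tag{10}$$

**Theorem 6.1.** *For a separable filtration $\mathbb G$, the following are equivalent.*

(i) *$\mathbb G$ is event-driven.*

(ii) *Every classical problem has an optimal control.*

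(iii) *The tracking problem* (10) *has an optimal control for every signal.*

**Proof.** Theorem 5.1 shows that (i) implies (ii), and (iii) is a special case of (ii). Assume (iii) and fix a stopping time $\tau$. For $n\ge0$ put

$$\tau_n=\tau+2^{-n}(T-\tau),\qquad\mathcal H_n=\mathcal G_{\tau_n}.$$

The $\tau_n$ are stopping times decreasing to $\tau$, so $\bigcap_n\mathcal H_n=\mathcal G_\tau$.

Let $\mathcal E_n$ be the multiplicative group of $\mathcal H_n$-measurable random signs, modulo null sets, with the metric $P(\varepsilon\ne\varepsilon')$. By separability, $\mathcal E=\prod_{n\ge1}\mathcal E_n$ is a Polish group. Consider the continuous homomorphism

$$\partial:\mathcal E\to\mathcal E,\qquad(\partial\zeta)_n=\zeta_n\zeta_{n+1}.$$

*Step 1: $\partial$ is surjective.* Let $\varepsilon\in\mathcal E$. On $\{\tau<T\}$ put $a(t)=(t-\tau)/8$ and, for $n\ge1$,

$$\rho_n(t)=a(t)\exp\Big(\frac{i\pi}2(1-\varepsilon_n)\frac{t-\tau_n}{\tau_{n-1}-\tau_n}\Big),\qquad\tau_n\le t\le\tau_{n-1}.$$

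This curve avoids the origin and runs from $a(\tau_n)$ to $\varepsilon_na(\tau_{n-1})$. Since $t-\tau\le2(\tau_{n-1}-\tau_n)$, its speed is at most $(1+2\pi)/8<1$. Define $y=0$ on $[0,\tau]$ and $y=\rho_n^2$ on $[\tau_n,\tau_{n-1}]$. Squaring removes the mismatch of signs at the endpoints, and $\varepsilon_n$ is known at time $\tau_n$. Thus $y$ is a signal.

The infimum in (10) is zero. Indeed, stay at $0$ until $\tau$, follow $a(t)$ until $\tau_n$, and then follow the continuous square root of $y$ that starts from $a(\tau_n)$. This uses an admissible control, and its cost tends to zero as $n\to\infty$.

By (iii), there is therefore a continuous adapted process $x$ with $x^2=y$. On $\{\tau<T\}$ we have $x=s_n\rho_n$ on $[\tau_n,\tau_{n-1}]$, where $s_n=x(\tau_n)/a(\tau_n)$ is an $\mathcal H_n$-measurable sign. Continuity at $\tau_n$ gives $s_n=\varepsilon_{n+1}s_{n+1}$. Hence $\zeta_n=\varepsilon_ns_n$ satisfies $\zeta_n\zeta_{n+1}=\varepsilon_n$.

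On $\{\tau=T\}$ all the $\mathcal H_n$ have the same trace, and we take $\zeta_1=1$ and $\zeta_{n+1}=\varepsilon_1\cdots\varepsilon_n$. Then $\zeta\in\mathcal E$ and $\partial\zeta=\varepsilon$.

*Step 2: for each $\eta>0$ there is an $n$ such that*

$$\text{every }B\in\mathcal H_n\text{ satisfies }P(B\triangle B')<\eta\text{ for some }B'\in\mathcal G_\tau. \tag{11}$$

By (O), the image under $\partial$ of $\{\zeta:P(\zeta_1=-1)<\eta\}$ is a neighbourhood of the identity. For some $n$, it therefore contains every $\varepsilon$ with $\varepsilon_1=\cdots=\varepsilon_{n-1}=1$.

Given $B\in\mathcal H_n$, take $\varepsilon_n=1-2\cdot1_B$ and all other coordinates equal to $1$. Write $\varepsilon=\partial\zeta$ with $P(\zeta_1=-1)<\eta$. Then

$$\zeta_1=\cdots=\zeta_n,\qquad\zeta_{n+1}=\zeta_{n+2}=\cdots,\qquad\varepsilon_n=\zeta_1\zeta_{n+1}.$$

The middle equalities show that $\zeta_{n+1}$ is $\mathcal G_\tau$-measurable. So (11) holds with $B'=\{\zeta_{n+1}=-1\}$.

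*Step 3: there is $D\in\mathcal H_n$ with $P(D)>1-2\eta$ on which every $\mathcal H_n$-measurable random variable agrees with a $\mathcal G_\tau$-measurable one.* Let $Y$ be a real random variable generating $\mathcal H_n$, and let $Y'$ be a conditional median of $Y$ given $\mathcal G_\tau$. For $B=\{Y<Y'\}$ we have $p:=P(B\mid\mathcal G_\tau)\le1/2$. Therefore, for every $B'\in\mathcal G_\tau$,

$$P(B\triangle B')=\mathbf E\big[1_{B'}(1-p)+(1-1_{B'})p\big]\ge P(B).$$

By (11), $P(Y<Y')<\eta$. In the same way $P(Y>Y')<\eta$. Take $D=\{Y=Y'\}$, on which $g(Y)=g(Y')$ for every Borel function $g$.

*Step 4: construction of $\tau'$.* Apply Steps 2 and 3 with $\eta=1/j$, obtaining $n_j$ and $D_j$. Let $Q^j$ be a right-continuous version of the martingale $P(D_j\mid\mathcal G_t)$. Since $Q^j_\tau>0$ almost surely on $D_j$, the $\mathcal G_\tau$-measurable index $\kappa=\min\{j:Q^j_\tau>0\}$ is almost surely finite. The stopping time

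$$\tau'=\tau_{n_\kappa}\wedge\inf\{t\ge\tau:Q^\kappa_t=0\}$$

exceeds $\tau$ on $\{\tau<T\}$, by right continuity.

Let $Z$ be $\mathcal G_t$-measurable. Then $Z1_{\{t<\tau_{n_j}\}}$ is $\mathcal H_{n_j}$-measurable, so on $D_j$ it equals a $\mathcal G_\tau$-measurable $Z_j$. The event

$$\{Z\ne Z_j,\ \tau\le t<\tau_{n_j}\}$$

belongs to $\mathcal G_t$ and meets $D_j$ in a null set. Hence $Q^j_t=0$ almost surely on this event. It follows that $Z=Z_\kappa$ almost surely on $\{\tau\le t<\tau'\}$, which is (5). ■

**Theorem 6.2.** *For a separable filtration $\mathbb G$, the following are equivalent.*

(i) *$\mathbb G$ is atomic.*

(ii) *Every problem, including those with law-dependent data, has an optimal control.*

(iii) *For every system satisfying* (A1) *and* (A2), *the map $u\mapsto x^u$ is continuous from the weak star topology to $C(I,L_2(\Omega,X))$.*

**Proof.** Under separability the weak star topology on $\mathcal U$ is metrizable. So Theorem 5.4 shows that (i) implies (ii) and (iii).

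Suppose that, for some $t_0<T$, the atomless part $B$ of $\mathcal G_{t_0}$ has positive probability. Let $Y$, with values in $[0,1]$, generate $\mathcal G_{t_0}$. Put $h=T-t_0$ and $U=\{-1,1\}$. Consider

$$\dot x_1=1_B1_{\{t>t_0\}}\bar u_t,\qquad\dot x_2=1_B1_{\{t>t_0\}}e^{tY}\bar u_t,\qquad x(0)=0,$$

$$J(u)=\int_0^T\big(\mathbf Ex_2(t)\big)^2dt-\mathbf Ex_1(T)^2.$$

Clearly $J\ge-h^2P(B)$. Choose $\mathcal G_{t_0}$-measurable signs $\varepsilon_n$ such that $1_B\varepsilon_n\to0$ weakly in $L_2(\Omega)$. Let $u^n$ be the ordinary control equal to $\varepsilon_n$ on $(t_0,T]\times B$ and to $1$ elsewhere. Then $J(u^n)\to-h^2P(B)$.

These controls converge in the weak star topology to a control with $\bar u=0$ on $(t_0,T]\times B$. Its state vanishes, whereas $|x_1^{u^n}(T)|=h1_B$. Thus (iii) fails.

Suppose a control attains the value $-h^2P(B)$. Then $|x_1(T)|=h$ on $B$, so $x_1(t)=(t-t_0)\varepsilon1_B$ for $t>t_0$, where $\varepsilon$ is a random sign. By right continuity of $\mathbb G$, we have $\varepsilon1_B=g(Y)$ for a bounded Borel function $g$. Also $\mathbf Ex_2(t)=0$ for all $t$, so

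$$\mathbf E\big[g(Y)e^{tY}\big]=0,\qquad t_0<t<T.$$

By analyticity, $\mathbf E[g(Y)Y^k]=0$ for all $k\ge0$. By the Weierstrass theorem, $g(Y)=0$ almost surely. This contradicts $P(B)>0$, so (ii) fails as well. ■

**Corollary 6.3.** *Let $\mathbb G$ be the augmented filtration of a real Lévy process $L$. Every classical problem has an optimal control if and only if $L$ is a linear drift plus a compound Poisson process, possibly zero. Every McKean-Vlasov problem has one if and only if $L$ is deterministic.*

**Proof.** If $L$ is not a drift plus a compound Poisson process, then $L_t$ has no atoms for $t>0$ [23, Theorem 27.4]. Example 3.2 and Theorem 6.1 give the first assertion. The first jump time of a nonzero compound Poisson process has a continuous law. Hence $\mathbb G$ is atomic only when $L$ is deterministic, and Theorem 6.2 applies. ■

**Remark 6.4.** Uniform convexity of the running cost in the control does not alter Theorem 6.1. In Step 1 put

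$$b(t,x)=\frac{\dot y(t)}{2y(t)}\,x\,\min\Big\{1,\frac{a(t)}{|x|}\Big\}\quad\text{for }t>\tau,$$

and $b=0$ for $t\le\tau$. Then $b$ is continuous in $x$, $|b|\le1$, and $b(t,\pm\rho_n)=\pm\dot\rho_n$. Adding $|\xi-b(t,x)|^2$ to the running cost leaves the argument unchanged.

The test problems use random data. If $\mathcal G_T\subset\mathcal F_0$, this randomness can be stored in constant components of the state: $y\in H^1(I,\mathbb C)$ in Theorem 6.1, and $(1_B,Y)\in\mathbb R^2$ in Theorem 6.2. After truncating the coefficients outside the bounded range of the state, both classifications then hold within the class of deterministic coefficients.

**Remark 6.5.** In [1] the control also enters $\sigma$, which is averaged linearly against $u_t$. For that larger class, no filtration gives existence for all problems when $H\ne\{0\}$. Take a real Brownian coordinate $W$, $U=\{-1,1\}$, $x(0)=0$ and

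$$dx_1=\bar u_t\,dt,\qquad dx_2=\bar u_t\,dW,\qquad J(u)=\mathbf E\Big[\int_0^Tx_1^2\,dt-x_2(T)^2\Big].$$

Then $J(u)=\mathbf E\int_0^T(x_1^2-\bar u_t^2)\,dt$. Rapid deterministic switching shows that $\inf J=-T$. Attainment would require both $x_1\equiv0$ and $|\bar u|=1$, which is impossible. This defect of linear relaxation is known; compare [2].

## 7. A smooth problem on all separable stochastic bases

In Theorem 6.1 the unsolvable problem is chosen after the filtration. We now fix the problem first. In this section $T=1$, and a *basis* is a filtered probability space satisfying the usual conditions, with a real $\mathbb F$-Brownian motion $W$. Information is full, that is, $\mathbb G=\mathbb F$. The filtration may be larger than that of $W$. Points of $\mathbb R^3$ are written $x=(p_0,p_1,z)$.

**Theorem 7.1.** *There are $b,s\in C^\infty([0,1],\mathbb R^3)$ and a bounded nonnegative $\ell\in C^\infty([0,1]\times\mathbb R^3)$ such that the problem*

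$$dx=b(t)\bar u_t\,dt+s(t)\,dW,\qquad U=[-1,1],\qquad J(u)=\mathbf E\int_0^1\ell(t,x(t))\,dt,$$

*with deterministic initial state, has the following properties.*

(a) *The infimum is zero for every basis and every initial state.*

(b) *On any separable basis, the initial states admitting an optimal control lie in countably many planes $\{z=a\}$.*

(c) *For every countable set $D\subset\mathbb R$, there is a separable basis on which all initial states with $z\in D$ admit an optimal control.*

**Proof.** For $n\ge1$, call $I_n=[2^{-n},2^{1-n}]$ *stage $n$*, so that stage $n+1$ precedes stage $n$. Take $\beta\in C_c^\infty(0,1)$ with $\beta\ge0$ and $\int\beta=1$. The functions

$$\beta_{n,i}(t)=\beta\big(3(2^nt-1)-i\big),\qquad i=0,1,2,$$

are supported in the three successive thirds of $I_n$. Write $[n]$ for $n$ modulo $2$, and put $\lambda_n=6\pi2^ne^{n^2}$. Define the system and the cost by

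$$dz=\sum_ne^{-n^2}\beta_{n,0}(t)\,dW,\qquad dp_j=\sum_{[n]=j}e^{-n^2}\beta_{n,1}(t)\,\bar u_t\,dt\quad(j=0,1),$$

$$\ell(t,x)=\sum_ne^{-n^3}\beta_{n,2}(t)\Big[1-\cos\big(\lambda_np_{[n]}-\lambda_{n+1}p_{[n+1]}-\lambda_nz^2\big)\Big].$$

These series converge with all their derivatives, uniformly on bounded sets, and $\ell$ is bounded.

During stage $n$, the noise first moves $z$. The control then changes $\lambda_np_{[n]}$ by any desired amount in $[-2\pi,2\pi]$. In the last third the state is at rest and the cost is charged. The coordinate $p_{[n+1]}$ does not move during this stage. Put

$$\theta_n=\lambda_np_{[n]}(2^{1-n}),\qquad z_n=z(2^{1-n})=a+\sum_{k\ge n}\gamma_k,$$

where $a=z(0)$ and $\gamma_k$ is the increment of $z$ over $I_k$. Then

$$J(u)=\sum_n\tfrac13\,2^{-n}e^{-n^3}\,\mathbf E\big[1-\cos(\theta_n-\theta_{n+1}-\lambda_nz_n^2)\big].$$

So $J(u)=0$ exactly when, almost surely and for every $n$,

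$$\theta_n\equiv\theta_{n+1}+\lambda_nz_n^2\pmod{2\pi}. \tag{12}$$

(a) Use the zero control before stage $N$. In each stage $n\le N$, observe $z_n$ at the end of the first third, and apply a constant control that enforces (12). The cost tends to zero as $N\to\infty$.

(b) Suppose two initial states, with third coordinates $a\ne a'$, have optimal controls on the same basis. Let $\theta_n$ and $\theta_n'$ be their phases. Subtracting the two copies of (12) and summing over the first $n$ indices gives

$$\theta_1-\theta_1'\equiv R_n+2(a-a')\sum_{k=1}^n(\lambda_1+\cdots+\lambda_k)\gamma_k\pmod{2\pi},$$

where $R_n$ is $\mathcal F_{2^{-n}}$-measurable. The second term is centred Gaussian and independent of $\mathcal F_{2^{-n}}$. Its variance $V_n$ satisfies

$$V_n\ge4(a-a')^2\lambda_n^2\operatorname{Var}\gamma_n=48\pi^2(a-a')^2\,2^n\int\beta^2\ \longrightarrow\ \infty.$$

Since $|\mathbf Ee^{i(\theta_1-\theta_1')}|\le e^{-V_n/2}$ for every $n$, this expectation is zero.

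For each value of $a$ for which it is possible, choose one initial state and one optimal control. The resulting random variables $e^{i\theta_1}$ are orthonormal in $L_2(\Omega,\mathcal F_1,P;\mathbb C)$. On a separable basis there are at most countably many of them.

(c) Take a Brownian motion $W$ and independent uniform variables $\vartheta_1^a\in\mathbb R/2\pi\mathbb Z$, $a\in D$, independent of $W$. Let $z_n^a$ denote $z_n$ for the initial value $a$, and define

$$\vartheta_{n+1}^a=\vartheta_n^a-\lambda_n(z_n^a)^2.$$

By translation invariance, for each $n$ the family $(\vartheta_n^a)_{a\in D}$ is independent of $W$.

Let $t_n$ be the end of the first third of stage $n$. Consider the filtration generated by $W$ in which the family $(\vartheta^a_n)_a$ is revealed at time $t_n$. At a time $t>0$, it is generated by $W$ up to $t$ and by the single family with the least $n$ such that $t_n\le t$. Hence $W$ is a Brownian motion for this filtration and for its usual augmentation, which is separable.

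Given an initial state with $z(0)=a\in D$, choose $\phi_n\in(-\pi,\pi]$ congruent to $\vartheta_n^a-\lambda_np_{[n]}(0)$. In the middle third of stage $n$ apply the constant control

$$\frac1{2\pi}\Big(\phi_n-\frac{\lambda_n}{\lambda_{n+2}}\phi_{n+2}\Big)\in[-1,1],$$

and apply zero at all other times. This control is admissible. The increments of $p_{[n]}$ telescope to $p_{[n]}(2^{1-n})=p_{[n]}(0)+\phi_n/\lambda_n$. Thus $\theta_n\equiv\vartheta_n^a$, and (12) holds. ■

**Remark 7.2.** The data of Theorem 7.1 satisfy assumptions (A1)–(A3), (C1) and (C2) of [1], and the semigroup is compact because the state space is finite dimensional. Hence the existence theorem of [1] does not extend to all adapted relaxed controls under compactness of the semigroup.

Theorem 7.1 also shows that a weak formulation cannot in general be set up on one separable space for uncountably many initial states at once. We have not classified nonseparable filtrations, which include the rich spaces of [9, 16].
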